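# Sharp Thresholds for Identifying Multiplicative Noise Covariances from Trajectory Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second moment dynamics of a linear system with multiplicative noise reveal only about half of the entries of the noise covariance. We determine when the other half can be recovered. Consider a large noise matrix with $N$ entries, driven by $r$ sources in typical directions. If $r/N$ is below an explicit constant $\rho_1\approx0.1933$, positive semidefiniteness alone determines the covariance, and a semidefinite least-squares algorithm recovers it stably. Above $\rho_1$, the equivalent covariances form a set of the largest possible dimension. If $r$ is known, the threshold moves to $\rho_2=1-1/\sqrt2$. For $r$ proportional to $N$, the number of trajectories the algorithm needs is of optimal order.

## I. Introduction

Linear systems whose coefficients fluctuate at random have been studied in control since the 1960s [1], and several methods now estimate them from data [2]–[5]. The covariance of the coefficients is the part of the model that describes the fluctuations. Its rank is the number of noise sources, and its eigenvectors show where they enter the plant.

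The first difficulty is that this covariance is only partly observed. Xing, Gravell, He, Johansson, and Summers [2] showed that a whole class of covariances generates the same second moment dynamics. The class suffices for linear-quadratic design [3], but it need not determine the number of sources or their directions. Proposition 2 of [3] shows that the class is infinite for a positive definite covariance. It obtains uniqueness for noise matrices with a single column, or from prior constraints such as independence of the entries. This leaves open the case of fewer sources than matrix entries, acting in unknown directions.

The second difficulty is that the theory of low-rank recovery does not cover this case. The sharp thresholds of [6]–[8] concern Gaussian measurements, and the guarantees of [9] also rely on independently drawn measurements. Here the system fixes a deterministic measurement map. Algebraically, the question is whether a sum of $r$ squares of bilinear forms has an essentially unique decomposition. For sums of squares of ordinary forms, Ottaviani and Turatti [10] proved generic uniqueness when $r$ is at most the number of variables, and checked further cases by computer. We need $r$ quadratic in the number of variables.

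This paper makes three contributions:

- We locate the sharp rank threshold at which the equivalence class changes from a single point to a set of full dimension. Below it, recovery is stable with a constant independent of the dimension.
- We locate the sharp threshold for generic identifiability when the number of sources is known.
- We give a consistent estimator of the entire covariance, with a finite-sample bound whose dependence on the dimensions is optimal at proportional rank.

Section II states the problem, Section III presents the algorithm and theorems, Section IV evaluates the thresholds, and Section V concludes. Proofs are in the appendices.

***Notation.*** The operator, Frobenius, and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_1$, and $\langle X,Y\rangle=\operatorname{tr}X^\top Y$. A symmetric matrix has positive and negative parts $X=X_+-X_-$. The constants $c,C>0$ may change between lines. "With high probability" means with probability tending to one.

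## II. Problem Formulation

We study the system
$$x_{t+1}=(A+\bar A_t)x_t+(B+\bar B_t)u_t,\qquad x_t\in\mathbb R^n,\ u_t\in\mathbb R^m, \tag{1}$$
where $\{\bar A_t\}$ and $\{\bar B_t\}$ are independent i.i.d. sequences with zero mean and finite second moments. Let $\bar M\in\mathbb R^{n\times d}$ stand for either $\bar A_t$, with $d=n$, or $\bar B_t$, with $d=m$. Put $N=nd$ and
$$\Sigma_{(i,a),(j,b)}=\mathbb E\{\bar M_{ia}\bar M_{jb}\}.$$
For example, if $\bar M=\sum_{k=1}^r p_kA_k$ with uncorrelated scalar sources of positive variance, the range of $\Sigma$ is spanned by the vectorized directions $A_k$.

The partial transpose of an $N\times N$ matrix is $X^\Gamma_{(i,a),(j,b)}=X_{(i,b),(j,a)}$. The symmetric matrices split orthogonally into
$$\mathbb L=\{X:X^\Gamma=X\},\qquad \mathbb K=\{X:X^\Gamma=-X\},$$
of dimensions $N(n+1)(d+1)/4$ and $N(n-1)(d-1)/4$. Let $\Pi X=(X+X^\Gamma)/2$. Knowing the covariance of $\bar Mz$ for every $z$ is equivalent to knowing $\Pi\Sigma$. The equivalence class of [2] is therefore
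$$S(\Sigma)=\{\Sigma'\succeq0:\Pi\Sigma'=\Pi\Sigma\}.$$
For Gaussian noise, its members have the same transition law, so no state-input experiment distinguishes them.

**Problem.** Determine for which ranks $\Sigma$ is identifiable when its directions are unknown, and estimate it from multiple trajectories.

**Example 1.** Let $n=d=2$, with two sources of unit variance. The pairs of directions
$$\begin{bmatrix}1&0\\0&1\end{bmatrix},\begin{bmatrix}0&-1\\1&0\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}1&0\\0&-1\end{bmatrix},\begin{bmatrix}0&1\\1&0\end{bmatrix}$$
have different covariances, yet both give $\operatorname{Cov}(\bar Mz)=\|z\|^2I$. Padding with zeros gives an example in all larger dimensions. Beyond rank one, the problem must therefore be posed for typical directions.

## III. Semidefinite Least-Squares Algorithm and Identifiability Thresholds

### A. Algorithm Design

The algorithm estimates $\Pi\Sigma$ and fits a positive semidefinite matrix to that estimate. It uses no rank information and has no tuning parameter.

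**Algorithm 1.**

1. For $k=1,\dots,n_r$, draw $z^{(k)}\sim\mathcal N(0,I_d)$. Set $(x_0,u_0)=(z^{(k)},0)$ to identify $\bar A_t$, or $(0,z^{(k)})$ to identify $\bar B_t$.
2. Run two independent one-step rollouts from this pair, with outcomes $x_1,x_1'$. Set $y^{(k)}=(x_1-x_1')/\sqrt2$.
3. Compute $\hat S_{(i,a),(j,b)}=\frac1{2n_r}\sum_k y^{(k)}_iy^{(k)}_j\big(z^{(k)}_az^{(k)}_b-\mathbf 1_{a=b}\big)$.
4. Return $\hat\Sigma\in\operatorname{argmin}_{X\succeq0}\|\Pi X-\hat S\|_F$.

The minimum is attained because $\operatorname{tr}\Pi X=\operatorname{tr}X$.

### B. Theoretical Analysis

*1) Identifiability.* We work in the following regime.

**Assumption 1.** The dimensions satisfy $N\to\infty$ and $\min(n,d)\ge N^{c_0}$ for some fixed $c_0>0$. The rank satisfies $r\ge1$ and $r/N\to\rho\in[0,1]$.

Let $U$ be a uniformly distributed $r$-dimensional subspace of $\mathbb R^N$, such as the span of $r$ independent Gaussian directions. Let $Q$ be the orthogonal projector onto $U^\perp$. For $\xi$ with the semicircle law on $[-2,2]$, define
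$$\delta(\rho)=\min_{\lambda\in\mathbb R}\Big\{1+\lambda^2-(1-\rho)\,\mathbb E\big(\lambda-\sqrt{1-\rho}\,\xi\big)_+^2\Big\}. \tag{2}$$
The objective is convex in $\lambda$ and has a minimizer in $[0,2]$, where it is strictly increasing in $\rho$. Hence $\delta$ increases continuously from $0$ to $1$. Define $\rho_1$ and $\rho_2$ by
$$\delta(\rho_1)=\tfrac12,\qquad \rho_2=1-1/\sqrt2 .$$

**Theorem 1 (Unknown rank).** Suppose that Assumption 1 holds.

(i) If $\rho<\rho_1$, there is $C=C(\rho)$ such that, with high probability, all $\Sigma,\Sigma'\succeq0$ satisfy
$$\|\Sigma'-\Sigma\|_1\le C\big(\|\Pi\Sigma'-\Pi\Sigma\|_1+\operatorname{tr}Q\Sigma Q\big). \tag{3}$$
In particular, $S(\Sigma)=\{\Sigma\}$ for every covariance with range in $U$.

(ii) If $\rho>\rho_1$, there is $c=c(\rho)>0$ such that the following holds with high probability. For every covariance $\Sigma$ with range $U$ and smallest nonzero eigenvalue $\lambda$, the class $S(\Sigma)$ contains a matrix $\Sigma'\succeq c\lambda I$. In particular, $\dim S(\Sigma)=\dim\mathbb K$.

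*Proof.* See Appendix B.

**Remark 1.** The threshold does not depend on the variances of the sources. The last term in (3) covers covariances that are only approximately of low rank.

**Remark 2.** The curve (2) is the threshold for semidefinite recovery from Gaussian measurements [6]–[8]. Thus $\Pi$ behaves like a random measurement of half of the coordinates, together with the trace. Aubrun [11] showed that the partial transpose of a Wishart matrix is asymptotically semicircular, and Mingo and Popa [12] showed that it is asymptotically free from the original matrix. Appendix A extends these facts, with an operator norm bound, to arbitrary nestings of products and partial transposes.

**Theorem 2 (Known rank).** Suppose that Assumption 1 holds. For all sufficiently large $N$ and Lebesgue-almost every $G\in\mathbb R^{N\times r}$, the covariance $\Sigma=GG^\top$ has the following properties.

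(i) If $\rho<\rho_2$, then $\Sigma$ is the only member of $S(\Sigma)$ of rank at most $r$.

(ii) If $\rho>\rho_2$, then $S(\Sigma)$ contains a continuum of matrices of rank $r$.

*Proof.* See Appendix C.

**Remark 3.** Part (ii) is a parameter count, and part (i) shows that the count is asymptotically exact. Equivalently, below $\rho_2$ a generic sum of $r$ squares of real bilinear forms determines those forms up to an orthogonal transformation.

*2) Consistency and sample complexity.* Inequality (3) transfers estimates of the observable half of $\Sigma$ to the whole matrix.

**Theorem 3.** Suppose that Assumption 1 holds.

(i) Let $\rho<\rho_1$, and fix $U$ satisfying (3). If $\Sigma$ has range in $U$, then $\hat\Sigma\to\Sigma$ almost surely as $n_r\to\infty$. If $\Sigma$ is arbitrary and $\mathbb E\|\bar Mz\|^4\le K_4(\mathbb E\|\bar Mz\|^2)^2$ for all $z$, then
$$\mathbb E\|\hat\Sigma-\Sigma\|_1\le C(\rho)\Big(\sqrt{K_4\,nd^3/n_r}\,\operatorname{tr}\Sigma+\operatorname{tr}Q\Sigma Q\Big).$$

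(ii) Let $0<\rho<1$ and $d\le n$, and let the noise be Gaussian with $\Sigma=I-Q$. There is $c=c(\rho)>0$ such that, for large $N$, every estimator using at most $c\,nd^3$ transitions has nuclear norm error above $c\operatorname{tr}\Sigma$ with probability at least $1/2$. The probability is over $U$ and the data. States and inputs may be chosen adaptively.

*Proof.* See Appendix D.

## IV. Numerical Values of the Thresholds

Let $g_j(t)=\mathbb E(t-\xi)_+^j$. With $\lambda=t\sqrt{1-\rho}$, the optimality condition in (2) gives
$$1-\rho=t/g_1(t),\qquad \delta=1+(1-\rho)t^2-(1-\rho)^2g_2(t).$$
The table evaluates these formulas. It does not report simulations.

| $t$ | 0.80 | 0.70 | 0.67 | 0.66 |
|---|---|---|---|---|
| $\rho$ | 0.1350 | 0.1780 | 0.1929 | 0.1982 |
| $\delta(\rho)$ | 0.3917 | 0.4735 | 0.4993 | 0.5081 |

Hence $\rho_1\approx0.1933$, while $\rho_2\approx0.2929$. For large $n$ and typical directions, Algorithm 1 recovers the state noise covariance with up to about $0.19n^2$ sources. Up to about $0.29n^2$ sources, that covariance remains the unique equivalent model of least rank.

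## V. Conclusions

We determined the asymptotic rank thresholds for identifying a multiplicative noise covariance, with and without knowledge of the rank, and gave a convex estimator below the first threshold. Open questions include the behavior at the two critical values, the case of a fixed number of inputs, and efficient recovery between $\rho_1$ and $\rho_2$.

## Appendix A: Nested Partial Transposes

Fix $\kappa\in(0,1)$. Let $G_1\in\mathbb R^{N\times\lfloor\kappa N\rfloor}$ and $G_2\in\mathbb R^{N\times N}$ have independent $\mathcal N(0,1/N)$ entries. Put $W=G_1G_1^\top$, $W'=G_2G_2^\top$, and $\nu=\min(n,d)$. In Appendices A and B, $o(1)$ may denote a random variable all of whose absolute moments tend to zero.

### Diagrams

A *diagram* $\alpha$ is a set of $2V$ points with two linear orders, called the row order and the column order. The points are grouped into $V$ pairs called *atoms*, each labelled $1$ or $2$. In either order, every atom occupies two positions of the form $2j-1,2j$. Isomorphic diagrams are identified.

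To define the matrix $\mathsf M(\alpha)$, attach a factor $G_{\rm label}((i,a),k)$ to each point, with the following shared indices:

- the two points of an atom share $k$;
- positions $2j,2j+1$ of the row order share $i$;
- positions $2j,2j+1$ of the column order share $a$.

Sum the product over the shared indices. The unshared $i$ and $a$ at the start of the two orders give the row of $\mathsf M(\alpha)$, and those at the end give its column. Set $\mathsf M(\emptyset)=I$.

Concatenation of diagrams corresponds to matrix multiplication. Reversing both orders, written $\alpha^*$, corresponds to transposition. Reversing only the column order, written $\Gamma\alpha$, corresponds to partial transposition. The single-atom diagrams representing $W$ and $W'$ are denoted by $w$ and $w'$.

Two points are *inverted* if the orders disagree on them. A nonempty diagram is *connected* if its graph of inverted pairs is connected. The operation $\Gamma$ complements this graph, so
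$$\alpha\text{ nonempty and disconnected}\ \Longrightarrow\ \Gamma\alpha\text{ connected}. \tag{4}$$

Pairings always join points of equal label, and their pairs are called *chords*. Given a pairing $\pi$, identify indices along its chords in $\operatorname{tr}\mathsf M(\alpha)$. Let $f_0,f_1,f_2$ count the remaining free indices of types $k,i,a$. Wick's formula gives
$$\mathbb E\operatorname{tr}\mathsf M(\alpha)=N\sum_\pi \mathrm{wt}_N(\pi)\,n^{-e_1}d^{-e_2},\qquad e_j=V+1-f_0-f_j. \tag{5}$$
Here $\mathrm{wt}_N$ has one factor $\lfloor\kappa N\rfloor/N$ for each free $k$-index of label $1$. Its limit is written $\mathrm{wt}$.

The next lemma is a form of the Cohn–Lempel equality [13].

**Lemma 1.** Let $J_j$ be the matrix over $\mathbb F_2$, indexed by chords, defined as follows. An off-diagonal entry is $1$ when the two chords cross in order $j$. A diagonal entry is $1$ when the ends of the chord have positions of equal parity. Then $e_j=\operatorname{rank}J_j$. In particular, $e_j=0$ exactly when $\pi$ is noncrossing in order $j$.

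*Proof.* Place the points on a circle in order $j$. Each gap carries one index, and every second gap carries a $k$-index. The assignments of bits to gaps that respect the identifications form a space of dimension $f_0+f_j$.

Such an assignment jumps by the same amount $z_c$ at both ends of a chord $c$, and any vector $z$ of jumps determines an assignment up to a constant. The remaining constraint is that the $k$-gaps at the two ends of $c$ agree. Summing the jumps between them gives $(J_jz)_c=0$. Thus $f_0+f_j=1+V-\operatorname{rank}J_j$. ∎

For a partial pairing $\sigma$, define $\mathsf M(\alpha,\sigma)$ by replacing each pair of factors in $\sigma$ by its expectation and taking the Wick product of the rest. Put $\hat{\mathsf M}(\alpha)=\mathsf M(\alpha,\emptyset)$. We use two standard identities [14, Ch. 3]. First, $\mathsf M(\alpha)=\sum_\sigma\mathsf M(\alpha,\sigma)$. Second, (5) holds for a product of such matrices, called *blocks*, when the chords internal to each block are required to be exactly its $\sigma$.

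Call $\sigma$ *flat* if, in both orders, it is noncrossing and no chord encloses an unpaired point. In either order, a flat $\sigma$ can be erased by repeatedly deleting two adjacent paired points. Each deletion creates one free index and merges the two neighboring gaps. The numbers of free indices created therefore satisfy $f_0+f_1=f_0+f_2=|\sigma|$, so the powers of $n$ and $d$ cancel the factor $N^{-|\sigma|}$. The surviving points, paired according to their shared $k$-indices, form a diagram $\alpha/\sigma$, and
$$\mathsf M(\alpha,\sigma)=\mathrm{wt}_N(\sigma)\,\hat{\mathsf M}(\alpha/\sigma). \tag{6}$$
Finally, let $\mathrm{wt}(\alpha)=\kappa^j$, where $j$ is the number of atoms of $\alpha$ with label $1$.

### An operator norm bound

The essential feature of the next lemma is that the constant in (ii) does not depend on the diagrams.

**Lemma 2.**

(i) If $\sigma$ is not flat, then $\|\mathsf M(\alpha,\sigma)\|=o(1)$.

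(ii) Let $F=\sum c_\alpha\hat{\mathsf M}(\alpha)$ be a fixed finite sum over connected diagrams, and let $\beta^2=\sum c_\alpha^2\mathrm{wt}(\alpha)$. Then $\|F\|\le3\beta+o(1)$.

(iii) For every $\alpha$, both $\mathsf M(\alpha)$ and $\hat{\mathsf M}(\alpha)$ have norm at most $C_\alpha+o(1)$.

*Proof.* Write $e=e_1+e_2$. We twice use the following observation. If a matrix has rank at most $e$ and at most $b$ nonzero entries per column, it has at most $be$ nonzero rows. Indeed, a basis of columns meets every nonzero row.

(i) Put $X=\mathsf M(\alpha,\sigma)$ and expand $\mathbb E\operatorname{tr}(XX^\top)^p$. Each of the $2p$ blocks has an internal chord that is crossed in one of the orders. These chords give $2p$ nonzero rows of $[J_1\ J_2]$. Each column has at most two nonzero entries in these rows, because a chord touches at most two blocks. Hence $e\ge p$ and $\mathbb E\|X\|^{2p}\le C_pN\nu^{-p}$. This tends to zero for every $p>1/c_0$.

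(ii) Expand $\mathbb E\operatorname{tr}(FF^\top)^p$, and let $L$ bound the number of points in a block. There are no internal chords. Call two blocks a *good pair* if their chords form a bijection between them that preserves both orders or reverses both orders. Call all other blocks bad. We claim that the number $b$ of bad blocks satisfies
$$b\le10L^2e. \tag{7}$$

The matrix $D=J_1+J_2$ has rank at most $e$. Its entry at two chords vanishes unless they touch a common block, so it has at most $2Le$ nonzero rows. Mark the at most $4Le$ blocks touched by the corresponding chords.

If two inverted points of a block are joined to different blocks, their chords cross in exactly one order. By connectedness, an unmarked block therefore sends all its chords to a single block. Discard the marked blocks and their neighbors, which number at most $8L^2e$. The rest are matched in pairs by bijections. Since $D$ vanishes on these chords, a bijection that is monotone in the row order gives a good pair.

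If such a bijection is not monotone, the row crossing graph of its chords is neither empty nor complete. There are then three distinct chords $c,c',c''$ in the pair such that $c''$ crosses $c$ but not $c'$. The sum of rows $c$ and $c'$ of $J_1$ is nonzero. It is supported on this pair, since any other chord crosses both or neither. Different pairs give disjoint supports, so there are at most $e_1$ such pairs. This proves (7).

Fix the positions of the bad blocks, leaving $2k=2p-b$ good ones. Choose one chord from each good pair, and let $e'\le e$ be the rank of the corresponding principal submatrix of $J_1$. This submatrix is the crossing matrix of the pairing of the good blocks. Its diagonal is $1$ for preserving pairs and $0$ for reversing pairs. With $t=\lfloor\sqrt\nu\rfloor$, (7) gives
$$n^{-e_1}d^{-e_2}\le\nu^{-b/(20L^2)}\,t^{-e'}.$$

The diagrams of a good pair are $(\alpha,\alpha)$ or $(\alpha,\alpha^*)$. For either type, the sum over $\alpha$ of the absolute coefficients times the weight is at most $\beta^2$, by Cauchy–Schwarz. The argument of Lemma 1 also gives
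$$\sum_{\text{pairings of }2k\text{ blocks, types}}t^{-e'}=t^{-1}\mathbb E\operatorname{tr}Z^{2k},$$
where $Z$ is a $t\times t$ Gaussian orthogonal ensemble matrix with off-diagonal variance $1/t$. Take $p=\lceil\log^2N\rceil$. Since $k\le p=o(t)$, Gaussian concentration of $\|Z\|$ bounds this sum by $3^{2k}$ for large $N$.

The diagrams and chords of the bad blocks contribute at most $(C_F(2pL)^L)^b$. Summing over their positions yields
$$\mathbb E\|F\|^{2p}\le N\Big(3\beta+C_F(2pL)^L\nu^{-1/(20L^2)}\Big)^{2p}.$$
The second term in parentheses tends to zero, and $N^{1/(2p)}\to1$. This proves (ii).

(iii) The components of an inversion graph are intervals in both orders, and appear in the same sequence. A disconnected diagram therefore has a common proper initial segment. If this segment splits an atom, adding or removing that atom's point gives common initial segments of even length. So a disconnected diagram is $w$, $w'$, or a product of two smaller nonempty diagrams. Induction on $V$, using (i), (ii), (6), and $\|W\|,\|W'\|\le4+o(1)$, completes the proof. ∎

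### The limiting algebra

Let $\mathcal A$ be the real $*$-algebra spanned by the diagrams. Extend $\mathsf M$ and $\Gamma$ linearly, and set
$$\tau(x)=\lim N^{-1}\mathbb E\operatorname{tr}\mathsf M(x),\qquad\langle x,y\rangle=\tau(x^*y),\qquad\|x\|_2^2=\langle x,x\rangle .$$
The limit exists by (5) and Lemma 1. Define a basis $\{\hat\alpha\}$ recursively by $\alpha=\sum_{\sigma\text{ flat}}\mathrm{wt}(\sigma)\widehat{\alpha/\sigma}$. By (6), Lemma 2, and induction,
$$\|\mathsf M(\hat\alpha)-\hat{\mathsf M}(\alpha)\|=o(1). \tag{8}$$

Moments of this basis are thus sums over pairings that have no internal chords and are noncrossing in both orders. For two blocks, such a pairing reverses both orders. The basis is therefore orthogonal, with $\|\hat\alpha\|_2^2=\mathrm{wt}(\alpha)$. Flatness is invariant under reversals, so $\Gamma\hat\alpha=\widehat{\Gamma\alpha}$ and $\hat\alpha^*=\widehat{\alpha^*}$. In particular, $\Gamma$ is an isometric involution commuting with $*$.

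In the Hilbert space completion, let $\mathcal S$ be the closed span of the $\hat\alpha$ with $\alpha$ connected. Every element splits orthogonally as
$$x=\tau(x)+s+h,\qquad s\in\mathcal S,\quad\Gamma h\in\mathcal S, \tag{9}$$
where $h$ is the component on disconnected diagrams and we used (4). If $x$ is self-adjoint, so are $s$ and $h$.

By Lemma 2(iii), multiplication by an element of $\mathcal A$ is a bounded operator on the completion. Let $\mathcal B$ be the operator norm closure of $\mathcal A$ acting on the left. The trace is faithful on $\mathcal B$, because left and right multiplications commute.

**Lemma 3.** The element $w$ has the Marchenko–Pastur law whose free cumulants all equal $\kappa$. Every self-adjoint $s\in\mathcal S$ with $\|s\|_2=1$ belongs to $\mathcal B$, is standard semicircular, and is free from $w$.

*Proof.* First let $s\in\mathcal A$. Consider a word in $s$ and $w$, and a pairing that is noncrossing in both orders. As in Lemma 2, each $s$-block sends all its chords to one other block.

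That block cannot be $w$. Otherwise the $s$-block would have exactly two points, which are inverted, whereas those of $w$ are not. The two chords would then cross in one order. So the $s$-blocks form reversing pairs, each contributing $\|s\|_2^2=1$.

For pairings of this form, being noncrossing is the same condition in both orders. The moment is therefore a sum over noncrossing partitions of the letters into pairs of $s$'s, of weight $1$, and groups of $w$'s sharing a $k$-index, of weight $\kappa$. This is the moment formula for the asserted free pair [15].

For general $s$, choose self-adjoint approximations $s_j\in\mathcal A\cap\mathcal S$. Their differences are semicircular, so $\|s_j-s_k\|=2\|s_j-s_k\|_2$. They converge in operator norm, and the moments pass to the limit. ∎

Let $\mathcal H$ be the self-adjoint part of the completion. Let $\mathcal L$ and $\mathcal K$ be the $+1$ and $-1$ eigenspaces of $\Gamma$ in $\mathcal H$. The next lemma converts approximation in $\mathcal H$ into approximation in operator norm.

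**Lemma 4.** Suppose that $x=x^*\in\mathcal A$ is within distance $\varepsilon$ of $\mathcal L$. Then there is $x'\in\mathcal A\cap\mathcal L$ with $\|\mathsf M(x)-\mathsf M(x')\|\le5\varepsilon+o(1)$, and $\mathsf M(x')\in\mathbb L$. The same holds for $\mathcal K$ and $\mathbb K$.

*Proof.* Use upper signs for $\mathcal L$ and lower signs for $\mathcal K$. Split $v=(x\mp\Gamma x)/2$ as $\tau(v)+s+h$, noting that $\|v\|_2\le\varepsilon$. Then $x'=x-v+h\pm\Gamma h$ lies in the required eigenspace, and $x-x'=\tau(v)+s\mp\Gamma h$. By (8), (9), and Lemma 2(ii),
$$\|\mathsf M(x-x')\|\le|\tau(v)|+3\|s\|_2+3\|h\|_2+o(1)\le\sqrt{19}\,\varepsilon+o(1).\qquad∎$$

## Appendix B: The Proof of Theorem 1

We first locate the thresholds in the limiting algebra. The calculation parallels the Gaussian width arguments of [6], [8], with the component $s$ in (9) in place of a Gaussian matrix.

**Lemma 5.** The following convex cones are dense in $\mathcal H$, where $a,a_j,b$ range over $\mathcal A$ and sums are finite:

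(i) $\mathcal L+\{\sum_jwa_ja_j^*w\}$, if $\kappa=1-\rho$ and $\rho<\rho_1$;

(ii) $\mathcal L+\{waw:a=a^*\}$, if $\kappa=1-\rho$ and $\rho<\rho_2$;

(iii) $\mathcal K+\{\sum_ja_ja_j^*+wb+b^*w\}$, if $\kappa=\rho>\rho_1$.

*Proof.* Otherwise, some nonzero $k\in\mathcal H$ has nonnegative inner product with the whole cone. In (i) and (ii), $\Gamma k=-k$ and $\tau(k)=0$. In (iii), $\Gamma k=k$ and $k\perp w$. In every case, $k_0=k-\tau(k)$ is nonzero.

Write $k_0=s+h$ as in (9). Then
$$\|h\|_2^2=|\langle k,\Gamma h\rangle|=|\langle s,\Gamma h\rangle|\le\|s\|_2\|h\|_2.$$
After rescaling $k$, we obtain
$$\|s\|_2=1,\qquad\langle k_0,s\rangle=1,\qquad\|k_0\|_2\le\sqrt2. \tag{10}$$

Since $\kappa<1$, zero is isolated in the spectrum of $w$. The support projection of $w$ has trace $\kappa$ and equals $w\psi(w)$ for a continuous function $\psi$. Let $q$ be this projection in (i) and (ii), and its complement in (iii). Then $\tau(q)=1-\rho$.

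By Lemma 3 and free compression [15, Lecture 14], $qsq$ is semicircular with variance $1-\rho$ in $q\mathcal Bq$ with its normalized trace. Let $\lambda$ minimize (2), and put $y_\pm=(q(\lambda\pm s)q)_+$. The value and the optimality condition in (2) give
$$\langle y_\pm,\lambda\pm s\rangle=\|y_\pm\|_2^2=1+\lambda^2-\delta(\rho),\qquad\tau(y_\pm)=\lambda .$$

(i) Approximating $a=\psi(w)y_-^{1/2}$ by elements of $\mathcal A$ shows that $y_-$ lies in the closed cone. By (10),
$$1\le\langle k,y_--\lambda+s\rangle\le\sqrt2\,\|y_--(\lambda-s)\|_2=\sqrt{2\delta(\rho)}<1,$$
a contradiction.

(ii) Similarly, $k\perp qsq$. Hence
$$1=\langle k,s-qsq\rangle\le\sqrt{2\big(1-(1-\rho)^2\big)}<1.$$

(iii) Put $x=y_+-\lambda-s$. Then $\tau(x)=0$ and $qxq\ge0$. With $b=x-x(1-q)/2$, we have $x=qxq+(1-q)b+b^*(1-q)$. So $x$ lies in the closed cone, and
$$0\le\langle k,x\rangle=\langle k_0,y_+-\lambda\rangle-1\le\sqrt{2(1-\delta(\rho))}-1<0.\qquad∎$$

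*Proof of Theorem 1(ii).* Choose $\kappa\in(\rho_1,\rho)$, and realize $U$ so that it contains the range of $G_1$. By Lemma 5(iii), applied to the element $-2$, some
$$x=2+\sum_ja_ja_j^*+wb+b^*w$$
is within $1/6$ of $\mathcal K$. By Lemmas 4 and 2(iii), with high probability there is $K\in\mathbb K$ with $\|K-\mathsf M(x)\|\le1$ and $\|K\|\le C$, where $C\ge1$. Since $QW=0$, it follows that $QKQ\succeq Q$.

For $v=v_1+v_2$ with $v_1\in U$ and $v_2\in U^\perp$,
$$v^\top Kv\ge\tfrac12\|v_2\|^2-(2C^2+C)\|v_1\|^2.$$
Taking $t=\lambda/(4C^2+2C)$ gives $\Sigma+tK\succeq(t/2)I$. This matrix and all its small perturbations in $\mathbb K$ belong to $S(\Sigma)$. ∎

For uniqueness, we use approximate dual certificates, an idea used for sparse recovery in [16]. They show that the set of possible errors is small. The next lemma, a matrix analogue of Gordon's escape theorem [17], then excludes this set with a small amount of additional randomness. For a set $\mathcal X$ of symmetric matrices, put
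$$\omega(\mathcal X)=\mathbb E\sup_{X\in\mathcal X}|\langle W',X\rangle|.$$

**Lemma 6.** Let $\gamma\in(0,1)$, and let $H\in\mathbb R^{N\times\lfloor\gamma N\rfloor}$ have independent $\mathcal N(0,1/N)$ entries. There is $c_\gamma>0$ with the following property. If $\|X\|_1=1$ on $\mathcal X$ and $\omega(\mathcal X)\le c_\gamma$, then
$$\inf_{X\in\mathcal X}\operatorname{tr}(H^\top XH)_-\ge c_\gamma$$
with probability tending to one, uniformly in $\mathcal X$.

*Proof.* Write $\omega=\omega(\mathcal X)$. Let $R$ be any $N\times k$ matrix with independent $\mathcal N(0,1/N)$ entries and $k\le N$. Its singular values have average second moment $1$ and average fourth moment at most $3$. Rotational invariance and Hölder's inequality give
$$\mathbb E(R^\top R)^{1/2}=cI,\qquad c\ge\tfrac12. \tag{11}$$

*Step 1: Gaussian width.* Let $R_1,R_2$ be independent copies of $G_2$. Each of $(R_1\pm R_2)(R_1\pm R_2)^\top/2$ is distributed as $W'$. Taking their difference gives $\mathbb E\sup_X|\langle R_1R_2^\top,X\rangle|\le\omega$. The product $R_1R_2^\top$ is distributed as $(R_1R_1^\top)^{1/2}R_2$. By Jensen's inequality and (11),
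$$\mathbb E\sup_X|\langle R_2,X\rangle|\le2\omega. \tag{12}$$

*Step 2: A fixed matrix.* Take two disjoint groups $H_1,H_2$ of $\lfloor\gamma N/2\rfloor$ columns of $H$. Write $H_j=O_j(H_j^\top H_j)^{1/2}$, where the two factors are independent. Applying Jensen's inequality twice,
$$\mathbb E\|H^\top XH\|_1\ge\mathbb E\|H_1^\top XH_2\|_1\ge\tfrac14\,\mathbb E\|O_1O_1^\top XO_2O_2^\top\|_1\ge\gamma^2/16-o(1).$$
Also $|\operatorname{tr}X|=|\mathbb E\langle W',X\rangle|\le\omega$. Since $2\operatorname{tr}Z_-=\|Z\|_1-\operatorname{tr}Z$ for symmetric $Z$,
$$\mathbb E\operatorname{tr}(H^\top XH)_-\ge\gamma^2/32-\omega-o(1). \tag{13}$$

*Step 3: Uniformity.* For $\theta\in(0,1)$, set
$$\tilde H=[H\ \ \theta I],\qquad Z_X=\tilde H^\top X\tilde H,\qquad f_X(H)=\operatorname{tr}(Z_X)_-.$$
On the convex set $\Omega=\{\|H\|\le3\}$, this function differs from $\operatorname{tr}(H^\top XH)_-$ by at most $7\theta$.

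The matrix $\tilde H$ has full row rank, so the rank of $Z_X$ does not depend on $H$, and $f_X$ is smooth. Using the pseudoinverse to write $\mathrm d\tilde H=\tilde H\tilde H^\dagger\mathrm d\tilde H$, we obtain
$$\mathrm df_X=2\operatorname{tr}\big((Z_X)_-\tilde H^\dagger\,\mathrm d\tilde H\big).$$
The map $Z\mapsto Z_-$ is $1$-Lipschitz in Frobenius norm, and $\|\tilde H^\dagger\|\le1/\theta$. Hence $f_X-f_{X'}$ has Lipschitz constant at most $20\|X-X'\|_F/\theta$ on $\Omega$.

Compose these functions with the Euclidean projection onto $\Omega$. This preserves the Lipschitz bounds. It changes the means by $o(1)$, since $\mathbb P(H\notin\Omega)\le e^{-cN}$. By Gaussian concentration, $f_X-\mathbb Ef_X$ now has sub-Gaussian increments of size $C\|X-X'\|_F/(\theta\sqrt N)$.

Talagrand's comparison inequality [18, Cor. 8.6.3] states that a centered process with sub-Gaussian increments of size $K\|X-X'\|_F$ has expected supremum at most $CK$ times the Gaussian width of its index set. Applying it with both signs on $\mathcal X\cup\{0\}$, and using (12), gives
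$$\mathbb E\sup_X|f_X-\mathbb Ef_X|\le C\omega/\theta.$$
This supremum is $(20/\theta)$-Lipschitz in $H$, so it concentrates around its mean. With (13), we conclude that with high probability
$$\inf_X\operatorname{tr}(H^\top XH)_-\ge\gamma^2/32-14\theta-C\omega/\theta-o(1).$$
Choose $\theta=\gamma^2/1000$, and then $c_\gamma$ sufficiently small. ∎

**Lemma 7.** Let $\phi(X)=\operatorname{tr}X_-$ and $\rho<\rho_1$, or let $\phi(X)=\|X\|_1$ and $\rho<\rho_2$. With high probability, every symmetric $X$ satisfies
$$\|X\|_1\le C(\rho)\big(\|\Pi X\|_1+\phi(QXQ)\big). \tag{14}$$

*Proof.* In both cases, $\phi(R^\top XR)\le\|R\|^2\phi(X)$. Choose $\gamma>0$ with $\rho+2\gamma$ below the relevant threshold, and set $\kappa=1-\rho-2\gamma$. For large $N$, realize $U^\perp$ so that it contains the columns of $G_1$ and $H$, with $G_1,G_2,H$ independent. Let $Q_1$ project onto the range of $G_1$.

Put $\varepsilon=c_\gamma/10$. Apply Lemma 5(i) or (ii) to the elements $\mp w'$, and then apply Lemma 4. This gives
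$$\pm W'+Y_\pm=\Lambda_\pm+E_\pm,$$
where $\Lambda_\pm\in\mathbb L$, $Y_\pm=Q_1Y_\pm Q_1$, and $\|E_\pm\|\le5\varepsilon+o(1)$. In the first case, $Y_\pm\succeq0$. By Lemma 2(iii), $Y_\pm$ and $\Lambda_\pm$ have norms at most $C_1+o(1)$, with $C_1=C_1(\rho)\ge1$.

Set $\eta=\varepsilon/C_1$ and
$$\mathcal X=\{X:\|X\|_1=1,\ \|\Pi X\|_1+\phi(Q_1XQ_1)\le\eta\}.$$
This set depends only on $G_1$. Uniformly on it,
$$\pm\langle W',X\rangle=\langle\Lambda_\pm,\Pi X\rangle-\langle Y_\pm,Q_1XQ_1\rangle+\langle E_\pm,X\rangle\le6\varepsilon+o(1).$$
Taking expectations over $G_2$ shows that $\omega(\mathcal X)\le c_\gamma$ with high probability over $G_1$. Lemma 6 therefore applies conditionally on $G_1$.

Now suppose that $\|X\|_1=1$ and $\|\Pi X\|_1+\phi(QXQ)\le\eta$. Then $X\in\mathcal X$. On the event $\|H\|\le3$, we also have $\operatorname{tr}(H^\top XH)_-\le9\eta<c_\gamma$. With high probability, no such $X$ exists. This proves (14) with $C=1/\eta$. ∎

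*Proof of Theorem 1(i).* Apply the first case of Lemma 7 to $X=\Sigma'-\Sigma$. Since $QXQ\succeq-Q\Sigma Q$, we have $\operatorname{tr}(QXQ)_-\le\operatorname{tr}Q\Sigma Q$. ∎

## Appendix C: The Proof of Theorem 2

Let $T(G)=\{GZ^\top+ZG^\top:Z\in\mathbb R^{N\times r}\}$. Its orthogonal complement among symmetric matrices is $\{Y:YG=0\}$. Its dimension is at most $Nr-\binom r2$, with equality when $G$ has rank $r$.

(i) We show that almost every $G$ has two properties:

- (P1) $T(G)\cap\mathbb K=\{0\}$.
- (P2) The common kernel of $\{Y\in\mathbb L:YG=0\}$ is the range of $G$.

For large $N$, choose $U$ satisfying the second case of Lemma 7. We may also require that $U^\perp$ contain a unit vector $u$ whose $n\times d$ reshaping has operator norm at most $3/\sqrt\nu$. A normalized Gaussian vector has this property with high probability. Let $G_0$ have range $U$. Then $T(G_0)=\{X:QXQ=0\}$, so (14) gives (P1).

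Suppose that a unit vector $v\in U^\perp$ belongs to the common kernel in (P2). Then $vu^\top+uv^\top$ is orthogonal to $\mathbb L\cap T(G_0)^\perp$, and hence lies in $\mathbb K+T(G_0)$. So some $K\in\mathbb K$ satisfies $QKQ=vu^\top+uv^\top$, and (14) gives $\|K\|_1\le2C$.

When vectors are reshaped as $n\times d$ matrices, $(vu^\top)^\Gamma$ acts by $Z\mapsto vZ^\top u$. Its norm is at most $3/\sqrt\nu$. Consequently,
$$1\le\langle K,vu^\top\rangle=-\langle K,(vu^\top)^\Gamma\rangle\le6C/\sqrt\nu,$$
which fails for large $N$. Thus (P2) holds at $G_0$.

For $G$ of rank $r$, (P1) says that the linear system $YG=0$ on $\mathbb L$ has its largest possible rank. Near $G_0$, Cramer's rule gives a basis of solutions that is rational in $G$. Property (P2) says that these solutions, stacked together, have rank $N-r$. The relevant minors are nonzero at $G_0$, and hence almost everywhere.

We finish with a contact locus argument adapted from [10, Prop. 3.7]. Consider the semialgebraic set of $G$ for which some $G'\in\mathbb R^{N\times r}$ satisfies
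$$\Pi(G'G'^\top)=\Pi(GG^\top),\qquad G'G'^\top\ne GG^\top.$$
If it has positive measure, semialgebraic selection and generic smoothness [19] give a smooth choice $G'=G'(G)$ on an open set. Differentiate at a point of this set satisfying (P1) and (P2). We obtain $\Pi T(G)\subseteq\Pi T(G')$, and (P1) with the dimension bound forces equality.

Every $Y\in\mathbb L$ with $YG=0$ is then orthogonal to $T(G')$, so $YG'=0$. By (P2), the range of $G'$ lies in that of $G$. Hence $G'G'^\top-GG^\top\in T(G)\cap\mathbb K=\{0\}$, a contradiction.

(ii) The positive semidefinite matrices of rank $r$ form a manifold of dimension $(1-(1-\rho)^2+o(1))N^2/2$. For $\rho>\rho_2$, this exceeds $\dim\mathbb L=(1+o(1))N^2/4$. The differential of $\Pi$ on this manifold attains its maximal rank on an open set containing $GG^\top$ for almost every $G$. On that set, the constant rank theorem gives fibers of positive dimension. ∎

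## Appendix D: The Proof of Theorem 3

(i) The Gaussian fourth moment formula gives $\mathbb E\hat S=\Pi\Sigma$. Comparing the objective values of $\hat\Sigma$ and $\Sigma$, we obtain
$$\|\Pi(\hat\Sigma-\Sigma)\|_1\le2\sqrt N\,\|\hat S-\Pi\Sigma\|_F.$$
Consistency follows from (3) and the strong law of large numbers.

Let $R=\mathbb E\{\bar M^\top\bar M\}$, so that $\operatorname{tr}R=\operatorname{tr}\Sigma$. The moment condition gives $\mathbb E\{\|y\|^4\mid z\}\le4K_4(z^\top Rz)^2$. By Cauchy–Schwarz and Gaussian moment bounds,
$$\mathbb E\|\hat S-\Pi\Sigma\|_F^2\le\frac{K_4}{n_r}\,\mathbb E\big\{(z^\top Rz)^2\|zz^\top-I\|_F^2\big\}\le\frac{CK_4d^2(\operatorname{tr}\Sigma)^2}{n_r}.$$
Substituting in (3) proves the bound.

(ii) Put $P=I-Q$. We may reveal all other parameters and let the estimator observe $\bar M_tz_t$ for adaptively chosen unit vectors $z_t$. This observation is centered Gaussian with covariance $V(z_t)$, where $y^\top V(z)y=\|P\operatorname{vec}(yz^\top)\|^2$.

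Concentration on the sphere and a union bound over $1/4$-nets in $y$ and $z$ give, with high probability,
$$\sup_{\|z\|=1}\|V(z)-(r/N)I\|\le C\sqrt{(n+d)/N}.$$
Condition $U$ on this event. Each observation has conditional relative entropy at most $Cn(n+d)/N\le2Cn/d$ with respect to $\mathcal N(0,(r/N)I)$. By the chain rule, $T$ observations carry mutual information at most $CTn/d$ about $U$.

For any fixed projector $P_0$ of rank $r$, we have $\|P-P_0\|_1\ge\|P-P_0\|_F^2$. Under the uniform law, the right side has mean $2r(1-r/N)$. Concentration on the Grassmannian [18, Sec. 5.2] therefore shows that every nuclear norm ball of radius $c_1N$ has probability at most $e^{-c_2N^2}$, for suitable $c_1,c_2>0$ depending on $\rho$. This remains true after the conditioning.

Fano's inequality now bounds the probability of an error at most $c_1N$ by
$$\frac{CTn/d+\log2}{c_2N^2}+o(1).$$
This is less than $1/2$ when $T\le c\,nd^3$ and $c\le c_1$ is sufficiently small. ∎
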